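\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle#1|}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\orac}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\polylog}{polylog}

\title{Quantum Speedups for (Coarse) Correlated Equilibria\\ Vanish in Games with Many Players}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Li, Wang and Zhang gave quantum algorithms that find approximate correlated equilibria (CE) and coarse correlated equilibria (CCE) of an $m$-player game with $n$ actions using $\tilde O(m\sqrt n)$ queries, each revealing the loss of one player. In the standard payoff-query model a query reveals the losses of all players, and $\tilde O(n)$ classical queries suffice. We prove that in this model the quantum speedup disappears once there are polynomially many players. Sampling from an $\eps$-CCE takes $\Theta(n/\eps^2)$ quantum queries when $m\ge n^2/\eps^4$, and writing one down takes $\Theta(n\log(m)/\eps^2)$ when $m\ge(n/\eps)^{20}$. Classical bandit dynamics attain both bounds. The lower bounds also hold for CE, where they are tight up to polylogarithmic factors for fixed $\eps$. They come from a new method, which differentiates a compressed oracle with respect to the input distribution. For games with fewer players, we reduce the quantum upper bound to $\tilde O(\sqrt{mn})$ for fixed $\eps$.
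\end{abstract}

\section{Introduction}

\paragraph{Motivations.}
Equilibrium computation is a well-studied source of quantum speedups. For two-player zero-sum games with $n$ actions, quantum versions of multiplicative weights reduce the number of queries from about $n$ to about $\sqrt n$ \cite{LCW,vAG,BGJST}. In general-sum games the standard tractable solution concepts are the \emph{correlated equilibrium} (CE) of Aumann \cite{Aumann} and its relaxation, the \emph{coarse correlated equilibrium} (CCE). In both, a mediator draws an action profile and recommends to each player its own coordinate. Li, Wang and Zhang \cite{LWZ} extended the quadratic speedup to these concepts. For $m$ players and fixed accuracy, their algorithms make $\tilde O(m\sqrt n)$ queries, compared with $\tilde O(mn)$ classically \cite{PR,DDFG}. They also proved an $\Omega(m\sqrt n)$ lower bound for accuracy $O(1/m)$.

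These counts refer to an oracle that returns the loss of a single player. The classical theory of payoff queries, developed by Hart and Nisan \cite{HN} and Goldberg and Roth \cite{GR} among others, uses an oracle that returns the losses of \emph{all} players at the queried profile. This is what one observes by playing or simulating the game once. In a congestion game, for example, all losses can be read off once the loads have been computed. Classical algorithms make full use of this oracle: all players explore in the same query, and the factor $m$ drops to a polylogarithmic one. Measured in evaluations of the game, the quantum bound $m\sqrt n$ is therefore worse than the classical bound $n$ as soon as $m\gg\sqrt n$. Serving the players one at a time also contributes to the $m^2\sqrt n$ running time in \cite{LWZ}, whose improvement is left open there.

Whether quantum computers help with large games thus depends on the following question: \emph{can all players run their Grover searches in the same queries?} On the hard instance of \cite{LWZ} they can. Each loss there depends only on the player's own action, so the oracle is a tensor product and $O(\sqrt n)$ queries serve everyone. For the same reason, direct product theorems give nothing in this model. To our knowledge, no lower bound growing faster than $\sqrt n$ was known at fixed accuracy.

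\paragraph{Contributions.}
We show that in general the answer is no. With many players, quantum queries save at most a constant factor for CCE, in all of the parameters $m$, $n$ and $\eps$. We use the quantum version of the oracle of \cite{HN}.

\begin{definition}\label{def:oracle}
For a game with loss functions $\cL_1,\dots,\cL_m\colon[n]^m\to[0,1]$, a query is one application of the unitary
\[
\orac_\cL\ket{a}\ket{y_1,\dots,y_m}=\ket{a}\ket{y_1\oplus\cL_1(a),\dots,y_m\oplus\cL_m(a)}.
\]
\end{definition}

\begin{problem}\label{prob:main}
Given $\orac_\cL$ and $\eps>0$, solve one of the following tasks.
\begin{itemize}
\item \emph{Sampling.} Output a profile whose distribution $\mu$ satisfies $\mu\ge\frac23q$ pointwise, for some $\eps$-(coarse) correlated equilibrium $q$.
\item \emph{Description.} Output a classical description of a distribution that is an $\eps$-(coarse) correlated equilibrium with probability at least $\frac23$.
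\end{itemize}
\end{problem}

The $\eps$-equilibria form a convex set. Hence sampling is no harder than description, and no harder than the state preparation task of \cite[Problem~1]{LWZ} with failure probability $\frac13$. Our first result is that the players can share part of the work.

\begin{theorem}[Informal version of Theorem~\ref{thm:upper}]
For fixed $\eps$, a quantum algorithm samples from an $\eps$-CE with $\tilde O(\min\{\sqrt{mn},n\})$ queries.
\end{theorem}

This extends the range of quantum advantage from $m\ll\sqrt n$ to $m\ll n$. Our main result is that the advantage cannot persist.

\begin{theorem}[Restatement of Theorems~\ref{thm:sample} and~\ref{thm:describe}]\label{thm:main}
There is a constant $\eps_0>0$ such that the following hold for all $m,n\ge2$ and $0<\eps\le\eps_0$, even for games with losses in $\{0,1\}$.
\begin{enumerate}
\item Sampling from an $\eps$-CCE requires $\Omega(\min\{n/\eps^2,\sqrt m\})$ quantum queries.
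\item If $m\ge(n/\eps)^{20}$, describing an $\eps$-CCE requires $\Omega(n\log(m)/\eps^2)$ quantum queries.
\end{enumerate}
\end{theorem}

Classical algorithms match the first bound for $m\ge n^2/\eps^4$ and the second throughout its range (Corollary~\ref{cor:classical}). So neither Grover search nor amplitude estimation helps, although the oracle is an exact unitary. Every $\eps$-CE is an $\eps$-CCE, so the lower bounds apply to CE as well. For fixed $\eps\le\eps_0$ and $m\ge n^2$, the quantum and classical complexities of sampling from an $\eps$-CE are both $n$ up to a factor $\polylog(mn)$. Table~\ref{tab:summary} collects the bounds for CCE.

\begin{table}[ht]
\centering\small
\caption{Query bounds for $\eps$-CCE when a query returns all losses.}\label{tab:summary}
\begin{tabular}{|c|c|c|c|}
\hline
Reference & Setting & Sampling & Description\\\hline
\cite{ACFS,AB}, cf.\ \cite{GR} & classical & $O(n/\eps^2)$ & $O(n\log(mn)/\eps^2)$\\\hline
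\cite{LWZ} & quantum & $\tilde O(m\sqrt n/\eps^{2.5})$ & $\tilde O(m\sqrt n/\eps^{2.5})$\\\hline
this paper & quantum & $\tilde O(\sqrt{mn})\poly(1/\eps)$ & $\tilde O(\sqrt{mn})\poly(1/\eps)$\\\hline
\cite{BBBV} & quantum & $\Omega(\sqrt n)$ & $\Omega(\sqrt n)$\\\hline
this paper & quantum & $\Omega(n/\eps^2)$ if $m\ge n^2/\eps^4$ & $\Omega(n\log(m)/\eps^2)$ if $m\ge(n/\eps)^{20}$\\\hline
\end{tabular}
\end{table}

\paragraph{Techniques.}
Like \cite{LWZ}, our algorithm runs multi-scale multiplicative weights \cite{PR,DDFG} on a stored list of sampled profiles. We group the $mn$ player--action pairs into $n$ random columns, so that a few queries score a whole column. The Gibbs samples of all players then come from a single quantum search over the columns.

In the hard game, each player faces a stochastic bandit problem with one good action. The noise is drawn independently at each profile and then frozen. One player's problem can be solved with $\tilde O(\sqrt n/\eps)$ quantum queries \cite{WYLC}. However, the advantage $\theta_i$ of the good action varies continuously from player to player. Intuitively, whatever test the algorithm applies, some players are borderline, and their test results depend on the noise at the queried profile. This leaves a record of the whole profile, which contains every player's search register.

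To turn this into a proof, we differentiate the state of Zhandry's compressed oracle \cite{Zhandry} with respect to $\theta_i$, and subtract the part of the derivative that is explained by the classical likelihood of the recorded entries. The remainder measures what the algorithm knows about $\theta_i$ beyond its records. After $T$ queries, the squared norms of these remainders sum to $O(T^2)$ \emph{over all players together} (Lemma~\ref{lem:key}). If $m\gg T^2$, a typical player gets a negligible share, and a change of measure as in classical bandit lower bounds \cite{ACFS} applies to that player.

Two lines of earlier work are close to ours. Heinrich \cite{Heinrich} and Cornelissen, Hamoudi and Jerbi \cite{CHJ} showed that the speedup in $1/\eps$ for mean estimation is lost in high dimension. Their problem involves no search over actions. Regev and Schiff \cite{RS}, Rosmanis \cite{Rosmanis}, and Buchholz, K\"ubler and Sch\"olkopf \cite{BKS} showed that the speedup for search and bandits is lost when the oracle is a noisy channel. In our setting the oracle is noiseless, and the decoherence is caused by the other players. The use of a continuously distributed bias is inspired by fingerprinting arguments in differential privacy \cite{BUV}.

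\paragraph{Open questions.}
\begin{itemize}
\item For fixed small $\eps$, the sampling complexity lies between $\Omega(\min\{\sqrt{m+n},n\})$ and $\tilde O(\min\{\sqrt{mn},n\})$. We do not close this gap. Where between $m=n$ and $m=n^2$ does the speedup end?
\item Our hard games are unstructured. Do $\tilde O(\sqrt n)$ queries suffice for congestion games or polymatrix games with many players?
\end{itemize}

\section{Preliminaries}

\subsection{Game theory and no-regret learning}
Throughout, $m,n\ge2$, the set of profiles is $\A=[n]^m$, and a game is a map $\cL=(\cL_1,\dots,\cL_m)\colon\A\to[0,1]^m$. We write $(j,a_{-i})$ for the profile $a$ with its $i$-th coordinate replaced by $j$. For a real number $z$, let $z^+=\max\{z,0\}$ and $z^-=\max\{-z,0\}$.

\begin{definition}
A distribution $q$ on $\A$ is an $\eps$-CE if
$\E_{a\sim q}[\cL_i(a)-\cL_i(\pi(a_i),a_{-i})]\le\eps$
for every player $i$ and every map $\pi\colon[n]\to[n]$. It is an $\eps$-CCE if this holds for every $i$ and every constant map $\pi$.
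\end{definition}

We use the following guarantees for the Multiplicative Weight Update (MWU) rule, its multi-scale version, and bandit algorithms.

\begin{theorem}[\cite{FS}; Theorem 1.1 and Algorithm 2 in \cite{PR}]\label{thm:mwu}
Let $0<\eps\le\frac12$. MWU and multi-scale MWU choose a distribution $p_t$ on $[n]$ as a deterministic function of $\ell_1,\dots,\ell_{t-1}\in[0,1]^n$. For every sequence of losses,
\[
\sum_{t=1}^H\sum_{j=1}^n p_t(j)\bigl(\ell_t(j)-\ell_t(\pi(j))\bigr)\le\eps H .
\]
For MWU this holds for all constant $\pi$, with $H=O(\log(n)/\eps^2)$. For multi-scale MWU it holds for all $\pi$, with $H=(\log(n)/\eps)^{O(1/\eps)}$. In both cases $p_t$ is a uniform mixture of distributions proportional to $\exp(-\sum_{s<t}\eta_s\ell_s(j))$, whose weights $\eta_s\in[0,1]$ do not depend on the losses.
\end{theorem}

\begin{theorem}[\cite{AB,ACFS}; see Chapters 3 and 5 of \cite{BC}]\label{thm:bandit}
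Consider $H$ rounds of the $n$-armed bandit problem against an adaptive adversary. There is an algorithm with expected regret $O(\sqrt{nH})$ against each fixed action. For each $\delta\in(0,1)$, there is an algorithm with regret $O(\sqrt{nH\log(n/\delta)})$ against the best action with probability at least $1-\delta$.
\end{theorem}

\begin{corollary}\label{cor:classical}
Classically, $O(n/\eps^2)$ queries suffice to sample from an $\eps$-CCE, and $O(n\log(mn)/\eps^2)$ suffice to describe one.
\end{corollary}
\begin{proof}
Let every player run a bandit algorithm. One query supplies the feedback of all players for one round. To sample, use the first algorithm and output the profile of a uniformly random round. To describe, use the second with $\delta=1/(3m)$ and output the empirical distribution of play.
\end{proof}

\subsection{Quantum computing and compressed oracles}\label{sec:compressed}
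A $T$-query quantum algorithm prepares $\ket{\psi_\cL}=U_T\orac_\cL\cdots U_1\orac_\cL U_0\ket0$, where the unitaries $U_t$ do not depend on $\cL$. It then measures a register to obtain its output $w$. We count queries in the worst case.

We recall the compressed oracle \cite{Zhandry}, in its form for product distributions \cite{HM}. Suppose the vectors $\cL(x)\in\{0,1\}^m$, for $x\in\A$, are independent with laws $P_x$. Give each profile $x$ a register, called its \emph{cell}, with basis $\{0,1\}^m\cup\{\bot\}$. Define
\[
\ket{p_x}=\sum_y\sqrt{P_x(y)}\ket y,\qquad \ket{v_x}=\ket{p_x}-\ket\bot,\qquad C_x=I-\ket{v_x}\bra{v_x}.
\]
The reflection $C_x$ exchanges $\ket{p_x}$ and $\ket\bot$ and fixes every vector orthogonal to both. The \emph{purified} and \emph{compressed} final states are
\[
\ket\Psi=\sum_\cL\sqrt{\Pr[\cL]}\,\ket{\psi_\cL}\bigotimes_x\ket{\cL(x)},\qquad \ket\phi=\Bigl(\bigotimes_xC_x\Bigr)\ket\Psi .
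\]
Let $O$ be the unitary that, when the query register holds $x$, XORs the content of cell $x$ into the answer register, and does nothing if that content is $\bot$. Let $C=\sum_x\ket x\bra x\otimes C_x$, controlled by the query register. Since $C_x^2=I$ and a query at $x$ touches only cell $x$,
\begin{equation}\label{eq:evolution}
\ket\phi=U_T(COC)\cdots U_1(COC)U_0\ket0\ket{\bot\cdots\bot}.
\end{equation}
The states that occur as this product is applied one factor at a time are called \emph{intermediate}. A basis state $D$ of the cells is a \emph{database}. We write $x\in D$ if $D(x)\ne\bot$, and $|D|$ for the number of such $x$. We use three immediate facts.
\begin{itemize}
\item[(P1)] $O$ and the $U_t$ do not depend on the laws $P_x$. They commute with every operator on the cells that is diagonal in the database basis.
\item[(P2)] Every intermediate state is supported on databases with $|D|\le T$.
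\item[(P3)] For each $x$, applying $\bra{p_x}$ to cell $x$ annihilates $\ket\phi$, because $\ket\Psi$ contains no $\bot$.
\end{itemize}

\section{Quantum algorithm for computing (coarse) correlated equilibria}

To let all players explore at once, we add trembles. For a profile $b$, let $\tau(b)$ be obtained by replacing each coordinate, independently with probability $\gamma$, by a uniformly random action. Define the smoothed loss
\[
\cL^\gamma_i(j,b_{-i})=\E\,\cL_i(j,\tau(b)_{-i}).
\]
A small batch of queries can estimate smoothed losses for a few actions of every player.

\begin{lemma}\label{lem:columns}
Let $b^1,b^2,\dots$ be a list of at most $H$ profiles, and let $\gamma,\zeta\in(0,\frac12)$. Without any query, one can draw a random seed that determines a partition of $[m]\times[n]$ into $n$ columns and, together with $\cL$, estimates $\hat\ell_{i,s}(j)$ with the following properties.
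\begin{enumerate}
\item With probability at least $1-\zeta$, we have $|\hat\ell_{i,s}(j)-\cL_i^\gamma(j,b^s_{-i})|\le\zeta$ for all $i,j,s$.
\item Given the seed, all estimates for the pairs $(i,j)$ in one column can be computed deterministically with $\poly(H,1/\gamma,1/\zeta,\log(mn))$ queries.
\end{enumerate}
\end{lemma}

If $g(1),\dots,g(n)$ are independent standard Gumbel variables, then the minimizer of $u(j)-g(j)$ has law proportional to $e^{-u(j)}$. Gibbs sampling for all players therefore amounts to minimizing $m$ functions on the same $n$ columns. Each function improves only about $\log n$ times during a random scan, and Grover search skips the columns in between. This gives Algorithm~\ref{alg:main}.

\begin{algorithm}[ht]
\caption{Column-based (multi-scale) MWU}\label{alg:main}
\begin{algorithmic}[1]
\State \textbf{Input parameters} $m$, $n$, $\eps$
\State \textbf{Internal parameters} $H$ from Theorem~\ref{thm:mwu} at accuracy $\eps/4$, $\gamma=\eps/4$, $\zeta=\eps/(16H)$
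\For{$t=1,\dots,H$}
\State Draw a fresh seed from Lemma~\ref{lem:columns} for $b^1,\dots,b^{t-1}$.
\State Independently for each $i$, pick a mixture component of round $t$, with weights $(\eta_{i,s})_{s<t}$.
\State Draw independent standard Gumbel variables $g_i(j)$.
\State For all $i$ at once, find $b_i^t=\arg\min_j\{\sum_{s<t}\eta_{i,s}\hat\ell_{i,s}(j)-g_i(j)\}$.\label{line:min}
\EndFor
\State \Return $\tau(b^t)$ for a uniformly random $t\in[H]$.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let $0<\eps\le\frac12$. With MWU, the output distribution of Algorithm~\ref{alg:main} is an $\eps$-CCE, and the algorithm makes $\min\{\sqrt{mn},n\}\cdot\poly(\log(mn),1/\eps)$ queries. With multi-scale MWU, it is an $\eps$-CE, and the algorithm makes $\min\{\sqrt{mn},n\}\cdot(\log(mn)/\eps)^{O(1/\eps)}$ queries. With $n$ in place of the minimum, both bounds are achieved classically.
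\end{theorem}

The proofs are in Appendix~\ref{app:upper}. By Hoeffding's inequality, the empirical distribution of $O(\log(mn)/\eps^2)$ independent runs is a $2\eps$-CCE with probability at least $\frac23$. This solves the description task for CCE.

\section{Quantum lower bounds}

\subsection{Quantum lower bound for sampling from an equilibrium}

\begin{theorem}\label{thm:sample}
There are constants $c,\eps_0>0$ such that for $0<\eps\le\eps_0$, every quantum algorithm that samples from an $\eps$-CCE of every game $\cL\colon[n]^m\to\{0,1\}^m$ makes at least $c\min\{n/\eps^2,\sqrt m\}$ queries.
\end{theorem}

\begin{definition}[Hard instance]\label{def:hard}
Fix $0<\Delta\le\frac12$. Each player $i$ independently receives a uniformly random action $k_i\in[n]$ and, independently of it, one of three equally likely types:
\[
\text{null: }\theta_i=0,\qquad\text{biased: }\theta_i=\Delta,\qquad\text{mixed: }\theta_i\text{ uniform in }[0,\Delta].
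\]
Given $(k,\theta)$, the bits $\cL_i(x)$ for $i\in[m]$ and $x\in\A$ are independent, with
\[
\Pr[\cL_i(x)=b]=\tfrac12\bigl(1+(-1)^b\,\theta_i\one[x_i=k_i]\bigr).
\]
\end{definition}

Thus playing $k_i$ lowers the mean loss of player $i$ by $\theta_i/2$. Fix any $T$-query algorithm. For each $(k,\theta)$, Section~\ref{sec:compressed} gives a compressed state $\ket\phi$, which depends smoothly on $\theta$. The classical likelihood ratio of a database, for $\theta_i=t$ against $\theta_i=0$, is
\[
\Lambda_{i,t}(D)=\prod_{x\in D:\ x_i=k_i}\bigl(1+t(-1)^{D(x)_i}\bigr).
\]
We regard $\Lambda_{i,t}$ as a positive diagonal operator and define the corrected derivative
\begin{equation}\label{eq:nabla}
\nabla_i=\Lambda_{i,\theta_i}^{1/2}\circ\frac{\partial}{\partial\theta_i}\circ\Lambda_{i,\theta_i}^{-1/2}.
\end{equation}
It vanishes on a state whose amplitudes depend on $\theta_i$ only through the factor $\Lambda_{i,\theta_i}^{1/2}$. The key point of the next lemma is that the bound does not grow with $m$.

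\begin{lemma}[Shared derivative bound]\label{lem:key}
For every $k\in[n]^m$ and $\theta\in[0,\frac12]^m$,
\[
\sum_{i=1}^m\|\nabla_i\phi\|^2\le11T^2 .
\]
\end{lemma}

Now choose a uniformly random player $i$, and draw $(k,\theta)$ as in Definition~\ref{def:hard}. We write $\PP_0,\E_0$ for probability and expectation given that $i$ is null, and $\PP_\Delta$ for probability given that $i$ is biased. We use this notation for two experiments. The real one yields the output $w$ and the game $\cL$. The compressed one measures $\ket\phi$ and yields $w$ and a database $D$. The law of $w$ given $(k,\theta)$ is the same in both, and no event below involves both $\cL$ and $D$.

The following lemma says that the recorded entries carry about as little evidence on a null player as $T/n$ classical samples would.

\begin{lemma}\label{lem:likelihood}
If $T\le\sqrt m/100$, then
\[
\E_0\bigl[(\ln\Lambda_{i,\Delta}(D))^-\bigr]\le\kappa:=\Delta\sqrt{2T/n+1}+\Delta^2T/n .
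\]
\end{lemma}

The mixed type lets us integrate Lemma~\ref{lem:key} from $\theta_i=0$ to $\theta_i=\Delta$.

\begin{lemma}[Change of measure]\label{lem:change}
Let $T\le\sqrt m/100$ and $0<\lambda<1$. Every event $E$ determined by $(i,k,w,D)$ satisfies
\[
\sqrt{\PP_\Delta[E]}\ \ge\ \sqrt{\lambda\Bigl(\PP_0[E]-\frac{\kappa}{\ln(1/\lambda)}\Bigr)^+}-\frac{3T}{\sqrt m}.
\]
\end{lemma}

So for $T\ll\min\{n/\Delta^2,\sqrt m\}$, the algorithm cannot find $k_i$ for a typical biased player. It might still try to satisfy the players by recommending profiles where the noise happens to favor them. The last lemma rules this out. Let
\[
r_j(a)=\cL_j(a)-\cL_j(k_j,a_{-j}).
\]

\begin{lemma}\label{lem:luck}
Fix $(k,\theta)$ and a set $I\subseteq[m]$. If a $T$-query algorithm outputs a profile $a$, then
\[
\E\,\Bigl|\sum_{j\in I}\Bigl(r_j(a)-\frac{\theta_j}2\one[a_j\ne k_j]\Bigr)\Bigr|\le4\sqrt{m(T+1)} .
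\]
\end{lemma}

These lemmas and Theorem~\ref{thm:sample} are proved in Appendices~\ref{app:lemmas} and~\ref{app:sample}.

\subsection{Quantum lower bound for describing an equilibrium}

A description has to satisfy all $m$ players in the same run. This costs a further factor $\log m$, exactly as it does classically.

\begin{theorem}\label{thm:describe}
There are constants $c,\eps_0>0$ such that for $0<\eps\le\eps_0$ and $m\ge(n/\eps)^{20}$, every quantum algorithm that describes an $\eps$-CCE of every game $\cL\colon[n]^m\to\{0,1\}^m$ makes at least $c\,n\ln(m)/\eps^2$ queries.
\end{theorem}

Here we must follow the realized regret of a single player through a rare event. For this we need to know that the player's unrecorded losses behave like fresh random bits. Given $(k,\theta)$ and a database $D$, the \emph{completion} $\tilde\cL_i$ is the random table with $\tilde\cL_i(x)=D(x)_i$ for $x\in D$, and with all other entries drawn independently as in Definition~\ref{def:hard}.

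\begin{lemma}\label{lem:fresh}
Fix $(k,\theta)$. Let $d_i$ be the total variation distance between $(w,\cL_i)$ in the real experiment and $(w,\tilde\cL_i)$ in the compressed experiment. Then $\sum_i d_i^2\le4T$.
\end{lemma}

Lemma~\ref{lem:fresh} and Theorem~\ref{thm:describe} are proved in Appendix~\ref{app:describe}.

\appendix

\section{Technical details of the algorithm}\label{app:upper}

\subsection{Implementation of Algorithm~\ref{alg:main}}

\begin{proof}[Proof of Lemma~\ref{lem:columns}]
In each column $c\in[n]$, give each player $i$ a set of $R$ slots, filled with independent uniform actions $z_{c,i,r}$ for $r\in\mathbb Z_R$. Assign the pair $(i,j)$ to the first slot of player $i$ that contains $j$, and to the column of that slot. A given pair has no slot with probability at most $e^{-R}$. In that case put it in column $1$ and set its estimates to $0$.

For each column $c$ and each $s$, draw $Q$ independent profiles as follows. Independently, each player $l$ plays $b^s_l$ with probability $1-\gamma$, and otherwise picks a uniform slot $r$ and plays $z_{c,l,r}$. The seed consists of $z$ and all these choices. The estimate for the slot $(c,i,r)$ is $R/(\gamma Q)$ times the sum of $\cL_i$ over those draws in which $i$ picked $r$. One column thus needs at most $HQ$ queries.

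Fix $s$ and a slot $(c,i,r)$, and condition on $z_{c,i,r}=j$. Let $\omega$ describe the choices of the other players in one draw, that is, who trembles and to which slot. Let $a_{-i}(\omega,z)$ be their resulting actions. Write $\omega+d$ for $\omega$ with every chosen slot shifted by $d\in\mathbb Z_R$; it has the same law as $\omega$. Given $z$, the mean of the estimate is therefore
\[
F(z)=\E_\omega\Bigl[\frac1R\sum_{d\in\mathbb Z_R}\cL_i\bigl(j,a_{-i}(\omega+d,z)\bigr)\Bigr].
\]
We use Hoeffding's argument for U-statistics \cite{Hoeffding}. For fixed $\omega$, the $R$ summands depend on disjoint entries of $z$, so they are independent. Also $\E_zF=\cL_i^\gamma(j,b^s_{-i})$. Jensen's inequality and Hoeffding's lemma give $\E_z e^{u(F-\E_z F)}\le e^{u^2/(8R)}$ for all real $u$. Hence $|F-\E_zF|>\zeta/2$ with probability at most $2e^{-R\zeta^2/2}$.

Given $z$, the estimate is an average of $Q$ independent terms in $[0,R/\gamma]$. It differs from $F$ by more than $\zeta/2$ with probability at most $2e^{-Q\gamma^2\zeta^2/(2R^2)}$. Take $R=\lceil K\zeta^{-2}\ln(mnH/\zeta)\rceil$ for a large constant $K$, and $Q=\lceil R^3/\gamma^2\rceil$. A union bound over the $mn$ pairs, the $mnR$ slots and the values of $s$ completes the proof.
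\end{proof}

The next lemma is a variant of quantum minimum finding \cite{DH}. It uses the search for the first marked item as in \cite{LL}.

\begin{lemma}\label{lem:minima}
Given an oracle for $c\mapsto(h_1(c),\dots,h_m(c))$ on $[n]$, a minimizer of every $h_i$ can be found with probability at least $1-\zeta$ using $\sqrt{mn/\zeta}\,\polylog(n/\zeta)$ calls.
\end{lemma}
\begin{proof}
Break ties by index, and put $[n]$ in uniformly random order. Call a position \emph{improving} if some $h_i$ is smaller there than at all earlier positions. The expected number of improving positions is at most $m(1+\ln n)$. With probability at least $1-\zeta/2$ there are at most $G=2m(1+\ln n)/\zeta$ of them.

We find the improving positions in order, keeping the $m$ current minima. Given these minima, one evaluation tests whether a position beats any of them. If the next improving position, or the end of the list, is $d$ steps ahead, then doubling and bisection with Grover search locate it with $\sqrt d\,\polylog(n/\zeta)$ calls and error probability at most $\zeta/(4n)$. The distances sum to at most $n+1$. By Cauchy--Schwarz, the total cost is at most $\sqrt{(n+1)(G+1)}\polylog(n/\zeta)$. We stop if this budget is exceeded.
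\end{proof}

To carry out line~\ref{line:min}, let $h_i(c)$ be the minimum of the objective of player $i$ over the actions $j$ with $(i,j)$ in column $c$, or $+\infty$ if there are none. Once the classical randomness is fixed, this is a deterministic function of the queries for column $c$. It can therefore be computed and uncomputed in superposition over $c$. We either apply Lemma~\ref{lem:minima} or evaluate all $n$ columns classically, whichever is cheaper. Evaluating a column also reveals the actions that attain its minima.

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
\textbf{Correctness.} First suppose that line~\ref{line:min} never errs. Let $\ell_{i,t}(j)=\cL^\gamma_i(j,b^t_{-i})$, and let $p_{i,t}$ be the strategy of Theorem~\ref{thm:mwu} for these losses. Given the earlier rounds and the seed of round $t$, the actions $b^t_1,\dots,b^t_m$ are independent. The law $\hat p_{i,t}$ of $b_i^t$ is obtained from $p_{i,t}$ by replacing the losses with their estimates. If all estimates are accurate, then $\hat p_{i,t}\ge e^{-2H\zeta}p_{i,t}$ pointwise. Hence $\E\|\hat p_{i,t}-p_{i,t}\|_1\le4H\zeta+2\zeta$.

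Fix $i$ and a map $\pi$, constant in the case of MWU. Since $b_i^t$ is conditionally independent of $\ell_{i,t}$,
\[
\E\bigl[\ell_{i,t}(b_i^t)-\ell_{i,t}(\pi(b_i^t))\bigr]\le\E\sum_jp_{i,t}(j)\bigl(\ell_{i,t}(j)-\ell_{i,t}(\pi(j))\bigr)+4H\zeta+2\zeta .
\]
By Theorem~\ref{thm:mwu}, the average of the right side over $t$ is at most $\eps/4+\eps/4+\eps/8$. The average of the left side is the gain of player $i$ from applying $\pi$ to the output $\tau(b^t)$, given that $i$ itself does not tremble. Its own tremble adds at most $\gamma=\eps/4$. Finally, errors in line~\ref{line:min} change the output law by at most $H\zeta$ in total variation, and the gain by at most $2H\zeta=\eps/8$. The total is at most $\eps$.

\medskip\noindent\textbf{Query complexity.} By Lemmas~\ref{lem:columns} and~\ref{lem:minima}, the $H$ rounds use $\min\{\sqrt{mn},n\}\cdot\poly(H,1/\eps,\log(mn))$ queries. Substituting the two values of $H$ gives the stated bounds.
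\end{proof}

\section{Technical details of the lower bounds}

We repeatedly use the following averaging bound. Suppose that $Z_j(k,\theta)\ge0$ and $\sum_jZ_j\le K$ for all $(k,\theta)$. Since $i$ is uniform and each type has probability $\frac13$,
\begin{equation}\label{eq:average}
\E[Z_i\mid i\text{ has any given type}]\le3K/m .
\end{equation}
Also, when $\theta_i=0$, no $\ket{p_x}$ depends on $k_i$, and so no intermediate state does. Thus, under $\PP_0$, the action $k_i$ is uniform and independent of the outcome of any fixed measurement on these states.

\subsection{Proofs of Lemmas~\ref{lem:key}--\ref{lem:luck}}\label{app:lemmas}

Write $\partial_i=\partial/\partial\theta_i$. On cell $x$, define a diagonal operator by
\[
s_{i,x}\ket y=\one[x_i=k_i]\,\frac{(-1)^{y_i}}{2(1+\theta_i(-1)^{y_i})}\ket y,\qquad s_{i,x}\ket\bot=0,
\]
and let $S_i=\sum_xs_{i,x}$. Then $S_i=\frac12\partial_i\ln\Lambda_{i,\theta_i}$, so \eqref{eq:nabla} reads $\nabla_i=\partial_i-S_i$. Put
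\[
\ket{p_{i,x}}:=\partial_i\ket{p_x}=s_{i,x}\ket{p_x}=s_{i,x}\ket{v_x}.
\]
Viewed as random variables under $P_x$, the $s_{1,x},\dots,s_{m,x}$ are independent, with mean $0$ and variance at most $1/(4(1-\theta_i^2))\le\frac13$. So the vectors $\ket{p_{1,x}},\dots,\ket{p_{m,x}}$ are orthogonal to each other and to $\ket{v_x}$, and have squared norm at most $\frac13$. Define
\[
B_i=\sum_x\ket x\bra x\otimes\ket{v_x}\bra{p_{i,x}},
\]
where the first factor acts on the query register and the second on cell $x$. Since $\|v_x\|^2=2$, Bessel's inequality gives
\begin{equation}\label{eq:bessel}
\sum_{i=1}^m\|B_i\chi\|^2\le\tfrac23\qquad\text{for every unit vector }\chi .
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:key}]
We follow the quantity $(\sum_i\|\nabla_i\chi\|^2)^{1/2}$ along the intermediate states $\chi$ of \eqref{eq:evolution}. It starts at $0$, because the initial state is independent of $\theta$ and is annihilated by $S_i$. By (P1), the unitaries $O$ and $U_t$ commute with $\nabla_i$ and leave it unchanged. For the reflections we compute
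\begin{align*}
\partial_iC_x&=-\ket{p_{i,x}}\bra{v_x}-\ket{v_x}\bra{p_{i,x}},\\
[s_{i,x},C_x]&=-\ket{p_{i,x}}\bra{v_x}+\ket{v_x}\bra{p_{i,x}} .
\end{align*}
The terms $\ket{p_{i,x}}\bra{v_x}$, whose total contribution could grow with $m$, cancel in the difference. Hence
\[
\nabla_i(C\chi)=C\nabla_i\chi+(\partial_iC-[S_i,C])\chi=C\nabla_i\chi-2B_i\chi .
\]
By \eqref{eq:bessel} and the triangle inequality, each of the $2T$ applications of $C$ increases the quantity by at most $2\sqrt{2/3}$. Its square is therefore at most $32T^2/3$ at the end.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:likelihood}]
Let $i$ be null, and define the diagonal operators
\[
W(D)=\sum_{x\in D:\,x_i=k_i}(-1)^{D(x)_i},\qquad N(D)=|\{x\in D:x_i=k_i\}| .
\]
Since $\ln(1+u)\ge u-u^2$ for $|u|\le\frac12$, we have $(\ln\Lambda_{i,\Delta})^-\le\Delta|W|+\Delta^2N$. By (P2) and the independence of $k_i$, every intermediate state $\chi$ satisfies $\E_0\bra\chi N\ket\chi\le T/n$. Let $V$ be the maximum of $\E_0\|W\chi\|^2$ over the steps of \eqref{eq:evolution}. It suffices to show $V\le2T/n+1$.

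As $\theta_i=0$, we have $W=2\sum_xs_{i,x}$ and $N=4\sum_xs_{i,x}^2$. Therefore
\[
M:=W^2-N=4\sum_{x\ne x'}s_{i,x}s_{i,x'},
\]
where the sum is over ordered pairs. The expectation of $M$ starts at $0$, and by (P1) only $C$ can change it. The terms of $M$ that act on cell $x$ sum to $4s_{i,x}(W-2s_{i,x})$, and $W-2s_{i,x}$ does not act on that cell. Since $\bra{v_x}s_{i,x}\ket{v_x}=0$,
\[
C_xs_{i,x}C_x-s_{i,x}=-\ket{v_x}\bra{p_{i,x}}-\ket{p_{i,x}}\bra{v_x}.
\]
With $W'=\sum_x\ket x\bra x\otimes(W-2s_{i,x})$, this gives
\[
CMC-M=-4(W'B_i+B_i^\dagger W').
\]
We have $\|W'\chi\|\le\|W\chi\|+1$. So applying $C$ to $\chi$ changes the expectation of $M$ by at most $8(\|W\chi\|+1)\|B_i\chi\|$. By \eqref{eq:average} and \eqref{eq:bessel}, $\E_0\|B_i\chi\|^2\le2/m$. By Cauchy--Schwarz, the mean change under $\PP_0$ is at most $12(\sqrt V+1)/\sqrt m$. Summing over at most $2T$ steps and using $\sqrt V\le(V+1)/2$,
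\[
V\le\frac Tn+\frac{24T}{\sqrt m}(\sqrt V+1)\le\frac Tn+0.12V+0.36 .
\]
Hence $V\le2T/n+1$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:change}]
Let $E'=E\cap\{\Lambda_{i,\Delta}(D)\ge\lambda\}$. By Lemma~\ref{lem:likelihood} and Markov's inequality, $\PP_0[E']\ge\PP_0[E]-\kappa/\ln(1/\lambda)$.

Fix $i$, $k$ and $\theta_{-i}$. Write $\phi_t$ for the compressed final state at $\theta_i=t$, and $\Pi$ for the projector onto the outcomes $(w,D)$ in $E'$. This projector does not depend on $t$ and commutes with $\Lambda_{i,t}$. The function $t\mapsto\ln\Lambda_{i,t}(D)$ is concave and vanishes at $0$. So on $E'$ we have $\Lambda_{i,t}(D)\ge\lambda$ for all $t\in[0,\Delta]$. By \eqref{eq:nabla},
\[
\Pi\phi_0=\Lambda_{i,\Delta}^{-1/2}\Pi\phi_\Delta-\int_0^\Delta\Lambda_{i,t}^{-1/2}\Pi\,\nabla_i\phi_t\,dt .
\]
Taking norms and applying Cauchy--Schwarz to the integral,
\[
\sqrt\lambda\,\|\Pi\phi_0\|\le\|\Pi\phi_\Delta\|+\Delta\Bigl(\frac1\Delta\int_0^\Delta\|\nabla_i\phi_t\|^2dt\Bigr)^{1/2}.
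\]
Now take $L^2$ norms over $(i,k,\theta_{-i})$, whose law does not depend on the type of $i$. The mean of the expression in parentheses is $\E[\|\nabla_i\phi\|^2\mid i\text{ is mixed}]$. By Lemma~\ref{lem:key} and \eqref{eq:average}, this is at most $33T^2/m$. Since $\Delta\sqrt{33}\le3$, we get
\[
\sqrt{\lambda\PP_0[E']}\le\sqrt{\PP_\Delta[E']}+3T/\sqrt m .
\]
The lemma follows because $E'\subseteq E$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:luck}]
Let $\xi_j(x)=\cL_j(x)-\E\cL_j(x)$ for each fixed profile $x$, and let $I_x=\{j\in I:x_j\ne k_j\}$. The sum in the lemma equals $X(a)-Y(a)$, where
\[
X(x)=\sum_{j\in I_x}\xi_j(x),\qquad Y(x)=\sum_{j\in I_x}\xi_j(k_j,x_{-j}).
\]

\emph{The term $X$.} The value $X(x)$ depends only on cell $x$. Fix $u>0$, and call a value of cell $x$ marked if it makes $|X(x)|>u$. By Hoeffding's inequality, the marked values have $P_x$-probability at most $\beta=2e^{-2u^2/m}$. Let $\Gamma$ project onto the databases that contain a marked value. The marked part of $\ket{v_x}$ has norm at most $\sqrt\beta$, and $\|v_x\|=\sqrt2$. So $\|\Gamma C(I-\Gamma)\|\le\sqrt{2\beta}$, where $I$ here denotes the identity. Thus each application of $C$ increases $\|\Gamma\chi\|$ by at most $\sqrt{2\beta}$, and the other steps preserve it.

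Apply $C$ once more, now controlled by the output register. This decompresses cell $a$, so measuring the output and that cell gives the true law of $(a,\cL(a))$. Consequently
\[
\Pr[|X(a)|>u]\le4(2T+1)^2e^{-2u^2/m}.
\]
Integrating the tail gives $\E X(a)^2\le\frac m2\bigl(1+\ln(4(2T+1)^2)\bigr)\le2m(T+1)$.

\emph{The term $Y$.} Let $\Psi_a$ be the component of the purified state with output $a$. The profiles $(k_j,a_{-j})$ for $j\in I_a$ are distinct. On the cell of $x=(k_j,a_{-j})$, let $\Pi_j=\ket{p_x}\bra{p_x}$, let $Q_j$ be the complementary projector, and let $\xi_j$ be multiplication by $\xi_j(x)$, taken to be $0$ on $\bot$. Conjugation by $C_x$ turns $Q_j$ into the projector onto $x\in D$. So (P2) gives $\sum_j\|Q_j\Psi_a\|^2\le T\|\Psi_a\|^2$, and
\[
\Bigl\|\sum_j\xi_jQ_j\Psi_a\Bigr\|\le\sum_j\|Q_j\Psi_a\|\le\sqrt{mT}\,\|\Psi_a\| .
\]
Since $\xi_j$ has mean zero, $\xi_j\Pi_j=Q_j\xi_j\Pi_j$. Operators on different cells commute, so for $j\ne l$,
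\[
|\langle\xi_j\Pi_j\Psi_a,\xi_l\Pi_l\Psi_a\rangle|=|\langle\xi_j\Pi_jQ_l\Psi_a,\xi_l\Pi_lQ_j\Psi_a\rangle|\le\|Q_l\Psi_a\|\,\|Q_j\Psi_a\| .
\]
Adding the diagonal terms gives $\|\sum_j\xi_j\Pi_j\Psi_a\|^2\le(m+mT)\|\Psi_a\|^2$. Hence $\|Y(a)\Psi_a\|\le2\sqrt{m(T+1)}\|\Psi_a\|$. Squaring and summing over $a$ gives $\E Y(a)^2\le4m(T+1)$.

Together, $\E|X(a)-Y(a)|\le(\sqrt2+2)\sqrt{m(T+1)}$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:sample}}\label{app:sample}
\begin{proof}
At least one query is needed. Indeed, without queries some action of player $1$ is output with probability at most $\frac12$. If that action has loss $0$ and the others have loss $1$, it must be output with probability at least $\frac23(1-\eps)>\frac12$.

So suppose that a correct algorithm makes $1\le T\le c\min\{n/\eps^2,\sqrt m\}$ queries. Use Definition~\ref{def:hard} with
\[
\Delta=10^{-3}\sqrt{n/(T+n)} .
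\]
Then $\kappa\le0.002$ and $1/\Delta\le10^3\sqrt{T+1}$. For sufficiently small $c$ and $\eps_0$,
\begin{equation}\label{eq:params}
\Delta\ge200\eps,\qquad T\le\frac{\sqrt m}{100},\qquad\frac{24}\Delta\sqrt{\frac{T+1}m}\le0.01 .
\end{equation}

Let $I$ be the set of biased players, and let $Z(a)=\sum_{j\in I}(r_j(a)-\frac\Delta2\one[a_j\ne k_j])$. Fix $(k,\theta,\cL)$. The output law satisfies $\mu\ge\frac23q$ for an $\eps$-CCE $q$. Since $\E_qr_j\le\eps$ for every $j$,
\[
\E_q|\{j\in I:a_j=k_j\}|\ge\Bigl(1-\frac{2\eps}\Delta\Bigr)|I|-\frac2\Delta\E_q|Z| .
\]
Multiply by $\frac23$ and apply $\mu\ge\frac23q$ to both expectations:
\[
\E_\mu|\{j\in I:a_j=k_j\}|\ge\frac23\Bigl(1-\frac{2\eps}\Delta\Bigr)|I|-\frac2\Delta\E_\mu|Z| .
\]
Average over the instance and divide by $\E|I|=m/3$. By Lemma~\ref{lem:luck} and \eqref{eq:params},
\[
\PP_\Delta[a_i=k_i]\ge\tfrac23\cdot0.99-0.01=0.65 .
\]
On the other hand, $\PP_0[a_i\ne k_i]=1-1/n\ge\frac12$. Lemma~\ref{lem:change} with $\lambda=0.9$ gives
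\[
\PP_\Delta[a_i\ne k_i]\ge\bigl(\sqrt{0.9\cdot0.48}-0.03\bigr)^2>0.39 .
\]
The two probabilities sum to more than $1$, a contradiction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:describe}}\label{app:describe}

\begin{proof}[Proof of Lemma~\ref{lem:fresh}]
The vector $\ket{p_x}$ is a product of $m$ qubit states. Let $\ket{e_{i,x}}$ be obtained by replacing the $i$-th factor with a unit vector orthogonal to it. The vectors $\ket{e_{1,x}},\dots,\ket{e_{m,x}}$ are orthonormal and orthogonal to $\ket\bot$.

Let $\mathcal K_{i,x}$ be the orthogonal complement of $\{\ket{p_x},\ket{e_{i,x}}\}$ in cell $x$. Let $\phi^{(i)}$ be obtained from $\phi$ by projecting every cell $x$ onto $\mathcal K_{i,x}$. By (P3), the union bound for commuting projectors, and (P2),
\begin{equation}\label{eq:private}
\sum_i\|\phi-\phi^{(i)}\|^2\le\sum_x\sum_i\bigl\|\,\ket{e_{i,x}}\bra{e_{i,x}}\,\phi\bigr\|^2\le\sum_x\Pr[x\in D]\le T .
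\end{equation}

Fix $i$. For $b\in\{0,1\}$, let $Z_b$ project a cell onto the values $y\ne\bot$ with $y_i=b$. As measurements of $\phi$, both experiments are products over the output register and the cells. The outcome $b$ in cell $x$ corresponds to the operator
\[
C_xZ_bC_x\quad\text{(real)},\qquad Z_b+\Pr[\cL_i(x)=b]\ket\bot\bra\bot\quad\text{(completion)}.
\]
We claim that these have the same matrix elements on $\mathcal K_{i,x}$. Write $\mathcal K_{i,x}=\mathbb C\ket\bot\oplus\mathcal H$. Here $\mathcal H$ is the tensor product of qubit $i$ with the orthogonal complement of the product of the other $m-1$ factors of $\ket{p_x}$. The reflection $C_x$ fixes $\mathcal H$ pointwise, $Z_b$ maps $\mathcal H$ into itself, and $C_x\ket\bot=\ket{p_x}$ is orthogonal to $\mathcal H$. So on $\mathcal K_{i,x}$ both operators are block diagonal, with blocks $\Pr[\cL_i(x)=b]$ and $Z_b|_{\mathcal H}$. This proves the claim.

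For any event, let $F$ and $\tilde F$ be its operators in the two experiments. Both lie between $0$ and the identity, so $\|F-\tilde F\|\le1$. By the claim, $\bra{\phi^{(i)}}(F-\tilde F)\ket{\phi^{(i)}}=0$. Hence $|\bra\phi(F-\tilde F)\ket\phi|\le2\|\phi-\phi^{(i)}\|$, and \eqref{eq:private} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:describe}]
Suppose that $T\le c\,n\ln(m)/\eps^2$ queries suffice. Use Definition~\ref{def:hard} with $\Delta=400\eps$. For small $c$, the hypothesis on $m$ gives $T\le m^{1/8}$ and $\eps\ge m^{-1/20}$. By taking $\eps_0$ small, we may assume that $m$ exceeds any given constant. All $o(\cdot)$ terms refer to $m\to\infty$ and are uniform in the other parameters.

It is convenient to allow an algorithm either to output a distribution $q$ or to abort. Define $R_j=\E_{a\sim q}r_j(a)\in[-1,1]$, with $R_j=0$ on abort.

\medskip\noindent\textbf{Many players are dissatisfied in expectation.}
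We first show that every $T$-query algorithm that aborts with probability at most $\frac13$ on every game satisfies
\begin{equation}\label{eq:many}
\sum_{j=1}^m\Pr[R_j>\eps]\ge m^{3/4}.
\end{equation}
Suppose not. Then $\PP_0[R_i>\eps]$ and $\PP_\Delta[R_i>\eps]$ are both at most $3m^{-1/4}$.

Apply Lemma~\ref{lem:luck} to the set of null players and to the algorithm that goes on to draw $a\sim q$ (and outputs any profile on abort). This gives $|\E_0R_i|\le12\sqrt{(T+1)/m}=o(\eps)$. Since $\E_0R_i^+\le\eps+3m^{-1/4}$, it follows that $\E_0R_i^-\le(1+o(1))\eps$.

Pass to the compressed experiment, and let $\tilde R_i$ be $R_i$ computed from the completion $\tilde\cL_i$. By Lemma~\ref{lem:fresh} and \eqref{eq:average}, the laws of $R_i$ and $\tilde R_i$ are within total variation distance $\sqrt{12T/m}=o(m^{-1/4})$, under both $\PP_0$ and $\PP_\Delta$.

Let $\rho_t$ be the conditional mean of $\tilde R_i$ given $(i,k,w,D)$, when the completion is drawn with $\theta_i=t$. It is a function of $(i,k,w,D)$. We have $r_i(a)=0$ whenever $a_i=k_i$, and $t$ affects only the unrecorded entries with $x_i=k_i$. So, when there is no abort,
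\begin{equation}\label{eq:rho}
\rho_\Delta=\rho_0+\frac\Delta2f,\qquad f=\Pr_{a\sim q}\bigl[a_i\ne k_i\text{ and }(k_i,a_{-i})\notin D\bigr].
\end{equation}
Let $E$ be the event that there is no abort, $f\ge\frac14$, and $\rho_0\ge-40\eps$. Three observations bound $\PP_0[E]$.
\begin{itemize}
\item At most one action of player $i$ has marginal probability above $\frac12$ under $q$, and $k_i$ is independent of the output. So with probability at least $\frac23\cdot\frac12$ there is no abort and $\Pr_{a\sim q}[a_i\ne k_i]\ge\frac12$.
\item For each $a$ and $D$, at most $T$ players $j$ have both $a_j\ne k_j$ and $(k_j,a_{-j})\in D$, because these profiles are distinct. By \eqref{eq:average} and Markov's inequality, $\Pr_{a\sim q}[a_i\ne k_i]-f$ exceeds $\frac14$ with probability at most $12T/m$.
\item By Jensen's inequality, $\E_0\rho_0^-\le\E_0\tilde R_i^-\le2\eps$. So $\rho_0<-40\eps$ with probability at most $\frac1{20}$.
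\end{itemize}
Hence $\PP_0[E]\ge\frac13-\frac1{20}-o(1)\ge\frac14$.

Take $\lambda=m^{-1/16}$. We have $\kappa\le1+2\Delta^2T/n\le1+2\cdot400^2c\ln m$, so $\kappa/\ln(1/\lambda)\le\frac1{20}$ for small $c$ and large $m$. Lemma~\ref{lem:change} gives
\[
\PP_\Delta[E]\ge\bigl(\sqrt{\lambda/5}-3m^{-3/8}\bigr)^2\ge\lambda/9 .
\]
On $E$, equation \eqref{eq:rho} gives $\rho_\Delta\ge-40\eps+50\eps=10\eps$. Since $\tilde R_i\le1$, the conditional probability that $\tilde R_i>\eps$ is then at least $9\eps$. Therefore
\[
\PP_\Delta[R_i>\eps]\ge\eps\lambda-o(m^{-1/4})\ge m^{-1/8}-o(m^{-1/4})>3m^{-1/4}.
\]
This contradiction proves \eqref{eq:many}.

\medskip\noindent\textbf{Some player is dissatisfied with large probability.}
Now consider the assumed algorithm for the description task. For $J\subseteq[m]$, let $\sigma(J)$ be the probability, over the hard instance and the algorithm, that $R_j\le\eps$ for all $j\in J$. Correctness gives $\sigma(J)\ge\frac23$ for every $J$.

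Given $J$ with $|J|\le m^{3/4}/2$, define a new algorithm. It draws its own $(k_j,\cL_j)$ for the players $j\in J$ from Definition~\ref{def:hard}. It then runs the assumed algorithm on the game in which these tables replace the true ones. This takes $T$ queries, because the true losses of the players in $J$ can be discarded by placing their answer qubits in the state $\ket+$. It aborts if some $j\in J$ has $R_j>\eps$ in the simulated game, and otherwise outputs $q$.

The new algorithm aborts with probability at most $\frac13$ on every game. When its input is the hard instance, the simulated game is also distributed as in Definition~\ref{def:hard}. So for $j\notin J$, the $j$-th term of \eqref{eq:many} equals $\sigma(J)-\sigma(J\cup\{j\})$. The terms with $j\in J$ sum to at most $|J|$. Thus some $j\notin J$ satisfies
\[
\sigma(J\cup\{j\})\le\sigma(J)-\tfrac12m^{-1/4}.
\]
Starting from $J=\emptyset$ and repeating this step $\lceil m^{1/4}\rceil\le m^{3/4}/2$ times gives a set with $\sigma(J)\le\frac12$. This contradicts $\sigma(J)\ge\frac23$.
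\end{proof}

\end{document}
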